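# Finite Complete Systems for the Conditional Independence Implication Problem: A Convergent Hierarchy and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A descending chain of finite inference systems is constructed for conditional independence (CI) implication relative to discrete probability measures. Every system in the chain is (1) complete for general CI statements, (2) strictly weaker than the complete system $\mathcal A$ of Niepert, Van Gucht, and Gyssens, and (3) sound and complete for a class of antecedents that properly contains the saturated and the stable ones. The intersection of the chain is exactly probabilistic implication. Each system is sound for single antecedents, and this is optimal: a complete system that is sound for saturated antecedents and for pairs of antecedents needs rules of exponential size. Finally, we show that $\mathcal A$ cannot be improved within its own rule format, and that no finite complete system is sound for all triples of antecedents.

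## 1 Introduction

Graphical models, causal inference, and database design all rely on reasoning about conditional independence. The basic task is the *probabilistic CI implication problem*: determine whether a CI statement holds in every discrete probability measure that satisfies some given statements. No finite inference system is both sound and complete for this problem (Studený [15]), and the problem is undecidable (Li [7]; Kühne and Yashfe [6]). The semi-graphoid axioms (Pearl [13]) and their extensions (see Boege, Bolt, and Studený [1]) give up completeness. Niepert, Van Gucht, and Gyssens [11] gave up soundness instead. Their finite system $\mathcal A$ is complete, so an implication that it fails to derive is false. It is also sound for saturated and for stable antecedents [10, 11]. However, its *strong union* rule draws false conclusions from a single antecedent on three variables. To our knowledge, no finite complete system weaker than $\mathcal A$ has been given.

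Our main contribution (Theorem 6.4) is a chain of finite systems
$$\mathcal A\succ\mathcal B_3\succ\mathcal B_4\succ\cdots,$$
each deriving strictly less than the one before. We show that (1) every $\mathcal B_m$ is complete, (2) $\mathcal B_m$ is sound and complete for *$m$-tame* antecedents, and (3) the chain converges to probabilistic implication. Tame sets include saturated sets, stable sets, single statements, and arbitrary sets over $m$ variables. They also include unions of such sets on disjoint blocks of variables, each block with its own extra conditioning set. The first member of the chain is equivalent to an explicit system $\mathcal B$, which adds five rules to the semi-graphoid axioms.

We then show that this improvement is sharp in two respects. A complete system that is sound for saturated antecedents and for all *pairs* of antecedents needs rules with $2^{(n-3)/2}$ antecedents over $n$ variables, $n$ odd (Theorem 7.5). Moreover, our rules use placeholders for single variables, as do Pearl's axioms for graph separation [13], and this cannot be avoided: in the format of [11], $\mathcal A$ is the *only* finite complete system that is sound for saturated antecedents (Theorem 7.6). Theorems 7.9 and 7.10 strengthen Studený's non-axiomatizability theorem by showing where every finite complete system must be unsound.

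Several of our tools come from earlier work. Copy measures are the two-tuple models used for saturated statements (Geiger and Pearl [4]; Kenig and Suciu [5]), and parity measures are the models used for marginal statements (Geiger, Paz, and Pearl [3]). The two cases of our completeness proof correspond to the ascending and descending relations of Matúš [8]. Two of our rules are resolution steps in the propositional reading of $\mathcal A$ (Niepert, Van Gucht, and Gyssens [12]). The lower bounds follow the standard plan of exhibiting a set that is closed under all short rules (Sagiv and Walecka [14]; Casanova, Fagin, and Papadimitriou [2]; Studený [15]). The new difficulty is that these rules may be unsound.

## 2 CI Statements and System $\mathcal B$

We fix notation, recall what is known about $\mathcal A$, and introduce $\mathcal B$. The letter $S$ denotes a finite set of variables, each with a finite domain of unrestricted size. Juxtaposition denotes union, and a variable is identified with its singleton.

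**Definition 2.1.** A *CI statement* over $S$ is an expression $I(A,B|C)$ with $A,B,C\subseteq S$ pairwise disjoint. We identify it with $I(B,A|C)$. It is *trivial* if $A$ or $B$ is empty, *saturated* if $ABC=S$, and *marginal* if $C=\emptyset$. A statement $I(a,b|K)$ with single variables $a,b$ is *elementary*, and $ab$ is its *pair*. The *components* of $I(A,B|C)$ are the statements $I(a,b|K)$ with $a\in A$, $b\in B$, and $C\subseteq K\subseteq ABC-ab$. A variable is *active* in a set $\mathcal C$ of statements if it lies in the pair of a component of a member of $\mathcal C$.

We write $[\mu]$ for the set of statements satisfied by a measure $\mu$. We write $\mathcal C\models c$ if $\mathcal C\subseteq[\mu]$ implies $c\in[\mu]$ for all $\mu$, and put $\mathcal C^*=\{c\mid \mathcal C\models c\}$.

A *semi-graphoid* is a set that contains the trivial statements and is closed under the following sound rules:

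- *decomposition*: $I(A,BD|C)\to I(A,D|C)$;
- *weak union*: $I(A,BD|C)\to I(A,B|CD)$;
- *contraction*: $I(A,B|CD)\wedge I(A,D|C)\to I(A,BD|C)$.

**Lemma 2.2** (Matúš [8]; Studený [17]). *A semi-graphoid contains a statement if and only if it contains all its components.*

**Definition 2.3.** An *inference system* $\mathcal R$ assigns to every $S$ a set of instances $c_1\wedge\dots\wedge c_k\to c$ over $S$ (cf. Studený [16]). Its *arity* over $S$ is the largest such $k$. It is *finite* if its instances come from finitely many rules whose placeholders stand for sets or for single variables. The closure of $\mathcal C$ under $\mathcal R$ is denoted by $\mathcal C^{\mathcal R}$.

The system is *complete* if $\mathcal C^*\subseteq\mathcal C^{\mathcal R}$ for all $\mathcal C$, and *sound for* $\mathcal C$ if $\mathcal C^{\mathcal R}\subseteq\mathcal C^*$. We write $\mathcal R\preceq\mathcal R'$ if $\mathcal C^{\mathcal R}\subseteq\mathcal C^{\mathcal R'}$ for all $S$ and $\mathcal C$. The systems are *equivalent* if the converse also holds, and $\mathcal R\prec\mathcal R'$ if it does not.

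A finite system has bounded arity. A system is complete exactly when each of its closed sets $M$ satisfies $M=M^*$. In that case its closed sets are semi-graphoids.

System $\mathcal A$ consists of triviality, symmetry, decomposition, contraction, and two further rules:

- *strong union*: $I(A,B|C)\to I(A,B|CD)$;
- *strong contraction*: $I(A,B|C)\wedge I(D,E|AC)\wedge I(D,E|BC)\to I(D,E|C)$.

A set $\mathcal C$ is *saturated* if all its members are. It is *stable* if its semi-graphoid closure contains $I(A,B|CD)$ for every $I(A,B|C)\in\mathcal C$ and every $D\subseteq S-ABC$. The *semi-lattice* of a statement is
$$\mathcal L(A,B|C)=\{U\subseteq S\mid C\subseteq U,\ A\not\subseteq U,\ B\not\subseteq U\},$$
and $\mathcal L(\mathcal C)$ is the union of the semi-lattices of the members of $\mathcal C$.

**Theorem 2.4** (Niepert et al. [10, 11]). *We have $c\in\mathcal C^{\mathcal A}$ if and only if $\mathcal L(c)\subseteq\mathcal L(\mathcal C)$. System $\mathcal A$ is complete, and $\mathcal C^{\mathcal A}=\mathcal C^*$ whenever $\mathcal C$ is saturated or stable.*

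System $\mathcal B$ consists of the semi-graphoid axioms and the following rules:
$$
\begin{aligned}
&\text{(B1)} && I(a,b|xC)\wedge I(a,x|D) &&\to\ I(a,b|CD)\\
&\text{(B2)} && I(a,b|xC)\wedge I(a,b|yD)\wedge I(x,y|E) &&\to\ I(a,b|CDE)\\
&\text{(B3)} && I(a,b|C)\wedge I(a,x|bD) &&\to\ I(a,b|xC)\\
&\text{(B4)} && I(a,b|xC)\wedge I(a,b|yD)\wedge I(x,y|abE) &&\to\ I(a,b|xyC)\\
&\text{(B5)} && I(a,b|C)\wedge I(a,b|xCD)\wedge I(x,z|L) &&\to\ I(a,b|xC)
\end{aligned}
$$
Here $a,b,x,y$ are distinct variables. The sets $C,D,E$ may be empty and may overlap, but they avoid those of $a,b,x,y$ that occur in the rule. In (B5), $I(x,z|L)$ is any elementary statement with $x$ in its pair, so it says only that $x$ is active.

**Proposition 2.5.** $\mathcal B\preceq\mathcal A$.

*Proof.* Weak union follows from decomposition and strong union. Rules (B3)–(B5) follow from strong union applied to the first antecedent. For (B1), strong union gives $I(a,b|xCD)$ and $I(a,x|CD)$, and contraction and decomposition finish the derivation. For (B2), add $CDE$ to all three conditioning sets and apply strong contraction. ∎

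## 3 Lattices and Measures

This section collects the measures that serve as counter-models, together with one fact about densities.

**Definition 3.1.** Let $T\subseteq S$. In the *copy measure* $\kappa_T$, all variables of $T$ equal one fair bit. In the *parity measure* $\pi_T$, they are uniformly distributed bits subject to having sum $0$ modulo $2$. In both measures the variables outside $T$ are constant.

The next lemma is immediate from the definition.

**Lemma 3.2.** *The measure $\kappa_T$ violates a statement $c$ if and only if $S-T\in\mathcal L(c)$. In particular, it violates $I(u,v|K)$ if and only if $uv\subseteq T$ and $K\cap T=\emptyset$. The measure $\pi_T$ violates $I(u,v|K)$ if and only if $uv\subseteq T\subseteq uvK$.*

A standard secret-sharing construction lets us confine a counter-model to one prescribed context.

**Lemma 3.3.** *Let $X\subseteq S$ and $Z\subseteq S-X$, and let $\mu$ be a measure on binary variables $X$. There is a measure $\nu$ on $S$ such that, for all distinct $u,v\in X$, all $K\subseteq X-uv$, and all $Y\subseteq S-X$, $\nu$ violates $I(u,v|KY)$ if and only if $Y=Z$ and $\mu$ violates $I(u,v|K)$.*

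*Proof.* Let $\xi\in\mathbb F_2^X$ have distribution $\mu$. Let $\eta_z$, $z\in Z$, be uniform in $\mathbb F_2^X$, independent of each other and of $\xi$. Put $\zeta=\xi+\sum_z\eta_z$. Give $u\in X$ the value $\zeta_u$, give $z\in Z$ the value $\eta_z$, and give every other variable the whole vector $\zeta$.

If $Y\not\subseteq Z$, then $Y$ determines $\zeta$. If $Y\subsetneq Z$, then $\zeta$ is uniform given $Y$. In both cases the statement holds. If $Y=Z$, then given $Y$ the vector $\zeta$ is distributed as a fixed translate of $\xi$. ∎

Let $F$ be the multi-information function of a measure $\mu$. Its *density* $\Delta F$ is defined by $F(X)=\sum_{U\supseteq X}\Delta F(U)$, as in [11]. Put
$$F(u,v|K)=F(K)+F(uvK)-F(uK)-F(vK)=\sum_{K\subseteq U\subseteq S-uv}\Delta F(U).\tag{1}$$
This is a conditional mutual information. It is nonnegative, and it vanishes exactly when $\mu$ satisfies $I(u,v|K)$ (Studený [17]). Downward induction in (1) gives the following.

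**Lemma 3.4.** *Let $U\subseteq S-uv$. If $\mu$ satisfies $I(u,v|K)$ for all $K$ with $U\subseteq K\subseteq S-uv$, then $\Delta F(U)=0$.*

## 4 CI Statements – Completeness of $\mathcal B$

We prove completeness one pair at a time. This form will be needed again in Section 6.

**Proposition 4.1.** *Let $M$ be a semi-graphoid that is closed under those instances of (B1)–(B5) whose consequent has the pair $ab$. If $M\models I(a,b|V)$, then $I(a,b|V)\in M$.*

*Proof.* Suppose $I(a,b|V)\notin M$. Let $X$ consist of $a$, $b$, and the variables active in $M$. Put $Z=V-X$ and $V_0=V\cap X$, and define
$$N=\{I(u,v|K)\mid uvK\subseteq X,\ I(u,v|KZ)\in M\},\qquad \mathcal F=\{K\mid I(a,b|K)\in N\}.$$
It suffices to find a measure on binary variables $X$ that satisfies $N$ and violates $I(a,b|V_0)$. Indeed, Lemma 3.3 then gives a measure on $S$ that violates $I(a,b|V)$ and satisfies every elementary statement of $M$. By Lemma 2.2 it satisfies $M$.

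Since $Z$ can be carried along in the sets $C,D,E$, the set $N$ is closed under the instances of (B1)–(B4) with consequent pair $ab$. Suppose that $K\subseteq V_0\subseteq K'$ with $K,K'\in\mathcal F$. Every variable of $V_0-K$ is active in $M$, so (B5) lets us add these variables to $K$ one at a time. This gives $V_0\in\mathcal F$, which is false. Hence one of the following cases applies.

*Case 1: no member of $\mathcal F$ is contained in $V_0$.* Choose an inclusion-minimal set $T\subseteq X-abV_0$ that meets every member of $\mathcal F$. By minimality, for each $x\in T$ there is $K_x\in\mathcal F$ with $K_x\cap T=\{x\}$. The measure $\kappa_{abT}$ violates $I(a,b|V_0)$. Suppose that it violates some $I(u,v|L)\in N$. Then $uv\subseteq abT$ and $L\cap abT=\emptyset$. Up to exchanging $a$ and $b$, there are three possibilities.

- If $uv=ab$, then $L\in\mathcal F$.
- If $uv=ax$ with $x\in T$, then (B1) gives $(K_x-x)L\in\mathcal F$.
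- If $uv=xy$ with $x,y\in T$, then (B2) gives $(K_x-x)(K_y-y)L\in\mathcal F$.

Each time we have found a member of $\mathcal F$ that misses $T$, a contradiction.

*Case 2: no member of $\mathcal F$ contains $V_0$.* Choose an inclusion-minimal set $T\subseteq V_0$ that is contained in no member of $\mathcal F$. For each $x\in T$ there is $K_x\in\mathcal F$ with $K_x\cap T=T-x$. The measure $\pi_{abT}$ violates $I(a,b|V_0)$. Suppose that it violates some $I(u,v|L)\in N$. Then $uv\subseteq abT\subseteq uvL$, and again there are three possibilities.

- If $uv=ab$, then $L\in\mathcal F$.
- If $uv=ax$ with $x\in T$, then $b\in L$, and (B3) gives $xK_x\in\mathcal F$.
- If $uv=xy$ with $x,y\in T$, then $ab\subseteq L$. The set $K_y$ contains $x$ but not $y$, and $K_x$ contains $y$ but not $x$. So (B4) gives $yK_y\in\mathcal F$.

Each time we have found a member of $\mathcal F$ that contains $T$, a contradiction. ∎

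Together with Lemma 2.2, this proves the completeness of $\mathcal B$.

**Theorem 4.2.** *System $\mathcal B$ is complete for the probabilistic CI implication problem.*

**Example 4.3.** Let $S=abcd$. The statements $I(a,b|\emptyset)$ and $I(a,b|cd)$, together with the trivial ones, form a $\mathcal B$-closed set. So they do not imply $I(a,b|c)$. No copy measure and no parity measure is a counter-model here. Thus neither the lattice-exclusion criterion of [11] nor its descending counterpart rejects this implication.

## 5 Autonomous Sets of Variables

We now identify sets of variables on which implication can be decided in isolation. We then show that the absence of a small such set has a witness of bounded size.

**Definition 5.1.** A set $X\subseteq S$ is *autonomous* for $\mathcal C$, with *trace* $Z\subseteq S-X$, if every nontrivial $I(A,B|C)\in\mathcal C$ with $AB\cap X\ne\emptyset$ satisfies $AB\subseteq X$ and $C-X=Z$. Deleting $Z$ from these statements gives a set of statements over $X$, denoted by $\mathcal C_X$.

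The other statements of $\mathcal C$ may use variables of $X$ freely in their conditioning sets.

**Lemma 5.2.** *Let $X$ be autonomous for $\mathcal C$ with trace $Z$, and let $a\in X$. Then $\mathcal C\models I(a,b|V)$ if and only if $b\in X$, $V-X=Z$, and $\mathcal C_X\models I(a,b|V\cap X)$. In particular, $X$ is autonomous for $\mathcal C^*$ with trace $Z$.*

*Proof.* Sufficiency follows by conditioning on each value of $Z$. For necessity, note that no component of a member of $\mathcal C$ has a pair with exactly one variable in $X$. So if $b\notin X$, then $\kappa_{ab}$ is a counter-model.

Let $b\in X$ and $d\notin X$. The only pair inside $abd$ that can carry a component is $ab$, and the conditioning set of such a component contains $d$ exactly when $d\in Z$. By Lemma 3.2, $\kappa_{abd}$ is a counter-model if $d\in Z-V$, and $\pi_{abd}$ is one if $d\in V-Z$. Finally, a counter-model over $X$ extends to one over $S$ by making the other variables constant. ∎

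**Lemma 5.3.** *Let $X$ be autonomous for $M$ with trace $Z$. Consider an instance of one of (B1)–(B5) with antecedents in $M$ and with $a\in X$. It arises from an instance of the same rule over $X$ by adding $Z$ to every conditioning set.*

*Proof.* We have $b\in X$. In (B1) and (B3), $x$ is paired with $a$, so $x\in X$. In the other rules, $x$ and, if present, $y$ lie in exactly one of the first two conditioning sets. These sets agree outside $X$, so $x$ and $y$ lie in $X$. Hence every antecedent has its pair in $X$, and its conditioning set has the part $Z$ outside $X$. The form of the rules gives the same for the consequent. ∎

**Definition 5.4.** An *$m$-guard* for $ab$ is a list of elementary statements of the following kind. There are distinct variables $v_1=a,\ v_2=b,\ v_3,\dots,v_{m+1}$, and for each $j\ge3$ the list contains either

- a statement with pair $v_iv_j$ for some $i<j$, or
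- two statements with pairs inside $v_1\cdots v_{j-1}$, exactly one of which has $v_j$ in its conditioning set.

A guard needs at most $2(m-1)$ statements. For fixed $m$, the guards are the instances of finitely many patterns with placeholders for variables and sets.

**Lemma 5.5.** *A semi-graphoid $M$ contains an $m$-guard for $ab$ if and only if no autonomous set for $M$ of size at most $m$ contains $ab$.*

*Proof.* By induction on $j$, an autonomous set that contains $ab$ contains every $v_j$ of a guard. Conversely, extend the sequence $v_1,v_2,\dots$ for as long as $M$ allows, and let $X$ be the set of its terms. Every elementary statement of $M$ whose pair meets $X$ has its pair inside $X$, and the conditioning sets of all these statements agree outside $X$. By Lemma 2.2, $X$ is autonomous. If $|X|>m$, the first $m+1$ terms give a guard. ∎

## 6 Tame CI Statements – Soundness and Completeness of $\mathcal B_m$

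The systems of the hierarchy reason exactly inside small autonomous sets and use the rules of $\mathcal B$ elsewhere.

**Definition 6.1.** For $m\ge3$, system $\mathcal B_m$ consists of

1. the semi-graphoid axioms;
2. the *local rules*: the valid implications over at most $m$ variables, with these variables read as placeholders for distinct single variables and a common set $Z$ added to every conditioning set;
3. the rules (B1)–(B5), each with an $m$-guard for $ab$ as additional antecedents.

There are finitely many local rules, and they are sound. Hence $\mathcal B_m$ is finite.

**Definition 6.2.** A set $\mathcal C$ is *$m$-tame* if every variable active in $\mathcal C$ lies in an autonomous set $X$ such that $|X|\le m$, or $\mathcal C_X$ is saturated over $X$, or $\mathcal C_X$ is stable over $X$.

**Proposition 6.3.** *The systems $\mathcal B_3$ and $\mathcal B$ are equivalent.*

*Proof.* The local rules are derivable in $\mathcal B$ by Theorem 4.2, so $\mathcal B_3\preceq\mathcal B$. Conversely, let $M$ be $\mathcal B_3$-closed, and take an instance of (B1)–(B5) with antecedents in $M$. If $M$ contains a $3$-guard for $ab$, the consequent is in $M$.

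Otherwise, by Lemmas 5.5 and 5.3, the instance arises from one over three variables. There (B2) and (B4) have no instances, and $C=D=\emptyset$ in the other rules. So (B1) and (B3) follow from the semi-graphoid axioms, and the consequent of (B5) is one of its antecedents. ∎

We can now state the main result.

**Theorem 6.4.** *For every $m\ge3$ the following hold.*

1. *The finite system $\mathcal B_m$ is complete for the probabilistic CI implication problem.*
2. *If $\mathcal C$ is $m$-tame, then $\mathcal C^{\mathcal B_m}=\mathcal C^*$.*
3. *$\mathcal B_{m+1}\prec\mathcal B_m\prec\mathcal A$, and $\bigcap_{j\ge3}\mathcal C^{\mathcal B_j}=\mathcal C^*$ for every $\mathcal C$.*

*Proof.* (1) Let $M$ be $\mathcal B_m$-closed, and let $M\models I(a,b|V)$. If $M$ contains an $m$-guard for $ab$, then Proposition 4.1 gives $I(a,b|V)\in M$. Otherwise, by Lemma 5.5, $ab$ lies in an autonomous set $X$ with $|X|\le m$ and some trace $Z$. By Lemma 5.2, $V-X=Z$ and $M_X\models I(a,b|V\cap X)$. A local rule now gives $I(a,b|V)\in M$. Lemma 2.2 extends the conclusion to all statements.

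(2) By (1), it suffices to show that $\mathcal C^*$ is closed under the guarded rules. Take a guarded instance with antecedents in $\mathcal C^*$. The variable $a$ is active in $\mathcal C$, since otherwise $\kappa_{ab}$ would satisfy $\mathcal C$ and violate the first antecedent. Let $X\ni a$ be as in Definition 6.2. By Lemma 5.2, $X$ is autonomous for $\mathcal C^*$ and contains $b$. The guard forces $|X|>m$, so $\mathcal C_X$ is saturated or stable.

Discard the guard. By Lemmas 5.2 and 5.3, what remains arises from an instance over $X$ with antecedents in $(\mathcal C_X)^*$. This set is $\mathcal A$-closed by Theorem 2.4, and hence $\mathcal B$-closed by Proposition 2.5. So it contains the consequent over $X$, and Lemma 5.2 puts the original consequent in $\mathcal C^*$.

(3) An $(m+1)$-guard contains an $m$-guard, and all local rules are derivable in $\mathcal B_m$ by (1). Hence $\mathcal B_{m+1}\preceq\mathcal B_m$. Propositions 6.3 and 2.5 then give $\mathcal B_m\preceq\mathcal A$. Every $\mathcal C$ is $j$-tame for $j\ge|S|$, as witnessed by $X=S$. This proves convergence, and it shows that $\mathcal B_m$ is sound over three variables, which $\mathcal A$ is not.

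To separate $\mathcal B_m$ from $\mathcal B_{m+1}$, let $S=ab_1\cdots b_m$ and
$$\mathcal C=\{I(a,b_t|b_{t+1})\mid 1\le t<m\}.$$
This set contains an $m$-guard for $ab_1$, with variables $a,b_1,\dots,b_m$. So $\mathcal B_m$ derives $I(a,b_1|b_3)$ by (B1). The measure $\pi_{ab_1b_3}$ satisfies $\mathcal C$ and violates this statement. Since $|S|=m+1$, part (2) shows that $\mathcal B_{m+1}$ does not derive it. ∎

**Example 6.5.** Saturated and stable sets are $3$-tame (take $X=S$), and so is any single statement $I(A,B|C)$ (take $X=AB$). More generally, take disjoint blocks $X_1,\dots,X_r$. On each block choose a saturated set, a stable set, or, if $|X_t|\le m$, any set. Add an arbitrary $Z_t\subseteq S-X_t$ to all conditioning sets of block $t$. The union is $m$-tame, even if the blocks condition on one another cyclically.

For instance, choose $k\geq 1$ elementary antecedents over $n$ variables independently and uniformly at random. Two pairs meet with probability at most $4/n$. So with probability at least $1-2k^2/n$ the pairs are disjoint, and $\mathcal B$ is sound and complete. In that event $\mathcal A$ is unsound unless all $k$ antecedents are saturated.

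**Remark 6.6.** The system $\mathcal B_4$ can be written out from the classification of CI structures on four variables (Matúš [9]; Studený [18]). The sequence $(\mathcal B_m)$ as a whole is not computable, since it would otherwise decide implication, contrary to Li [7].

## 7 Limits of Finite Complete Systems

We now determine how much further a complete system can go. Theorems 7.5 and 7.9 concern arbitrary systems. Theorems 7.6 and 7.10 concern systems in the format of $\mathcal A$, which we define first.

**Definition 7.1.** A *substitution* from $S$ to $S'$ consists of pairwise disjoint, possibly empty subsets $\sigma(v)$, $v\in S$, and $Z$ of $S'$. We call $Z$ its *context*. It maps $I(A,B|C)$ to $I(\sigma A,\sigma B\,|\,\sigma C\cup Z)$, where $\sigma A=\bigcup_{v\in A}\sigma(v)$. A system is *pure* if substitutions map its instances to instances.

System $\mathcal A$ is pure, because its placeholders stand for arbitrary sets and each rule carries a context $C$. In a pure system, the preimage of a closed set under a substitution is closed. When we specify a substitution, the unmentioned variables are mapped to $\emptyset$.

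**Lemma 7.2.** *Let $G,H_1,\dots,H_\ell$ be $\mathcal R$-closed sets over $S$, and let $M\subseteq G$. Suppose that each $H_i$ is disjoint from $G-M$, and that each member of $M$ lies in all but at most one of the $H_i$. If the arity of $\mathcal R$ over $S$ is less than $\ell$, then $M$ is $\mathcal R$-closed.*

*Proof.* If the antecedents of an instance lie in $M$, then they all lie in some $H_i$. The consequent lies in $G\cap H_i\subseteq M$. ∎

### 7.1 Systems That Are Sound for Saturated Antecedents

Let $r\ge1$, $Y=\{y_1,y_1',\dots,y_r,y_r'\}$, and $S=abxY$. A *transversal* is a subset of $Y$ containing exactly one variable from each pair $y_ty_t'$. It is *even* or *odd* according to its number of primed variables. Let $\mathcal C_1$ consist of

- all statements $I(y_t,y_t'|K)$;
- all $I(a,x|K)$ such that $K$ meets every odd transversal;
- all $I(b,x|K)$ such that $K$ meets every even transversal;
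- the statement $I(a,b|x)$.

**Lemma 7.3.** $\mathcal C_1\models I(a,b|\emptyset)$.

*Proof.* Let $F$ be the multi-information function of a measure that satisfies $\mathcal C_1$. By (1),
$$F(a,b|\emptyset)=F(a,b|\emptyset)-F(a,b|x)=\sum_{U\subseteq Y}\Delta F(U).$$
If $U$ misses a pair $y_ty_t'$, then $\Delta F(U)=0$ by Lemma 3.4. Otherwise $Y-U$ contains at most one transversal. Then $U$ meets all odd or all even transversals, and Lemma 3.4 applies to $ax$ or to $bx$. ∎

Let $\mathcal R$ be complete and sound for all saturated sets. Then every set $[\kappa_T]$ is $\mathcal R$-closed. To see this, suppose that $\kappa_T$ satisfies $I(A,B|C)$. Then $C$ meets $T$, or one of $A,B$, say $B$, misses $T$. In either case $\kappa_T$ satisfies the saturated statement $I(S-BC,B|C)$, which implies $I(A,B|C)$. So $[\kappa_T]=\mathcal D^*=\mathcal D^{\mathcal R}$, where $\mathcal D$ is the set of its saturated members.

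**Proposition 7.4.** *Let $\mathcal R$ be complete and sound for all saturated sets. Suppose that for each $y\in Y$ some $\mathcal R$-closed set $G_y\supseteq\mathcal C_1$ contains no $I(a,b|K)$ with $y\in K$. Then the arity of $\mathcal R$ over $S$ is at least $2^r$.*

*Proof.* Let $G$ be the intersection of the following closed sets:

- the sets $G_y$;
- $[\kappa_{uv}]$ for every pair $uv$ other than $ab$, $ax$, $bx$, and the $y_ty_t'$;
- $[\kappa_{axT}]$ for odd $T$, and $[\kappa_{bxT}]$ for even $T$.

By Lemma 3.2, $\mathcal C_1\subseteq G$, and the only other elementary statement that can lie in $G$ is $I(a,b|\emptyset)$. A nontrivial, non-elementary statement $I(A,B|C)\in G$ must therefore have $AB=abx$. If $a$ and $b$ were on opposite sides, then $C=\emptyset$, and $G$ would contain $I(a,x|\emptyset)$ or $I(b,x|\emptyset)$, which it does not. So the statement has the form $I(ab,x|K)$.

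Put $M=G-\{I(a,b|\emptyset)\}$, and put $H_T=[\kappa_{abxT}]$ for each of the $2^r$ transversals $T$. No $H_T$ contains $I(a,b|\emptyset)$. A member of $M$ outside $H_T$ has the form $I(a,x|K)$, $I(b,x|K)$, or $I(ab,x|K)$, with $K\cap T=\emptyset$. Here $K$ meets all transversals of one parity. It thus misses at most one transversal, since a set that misses two of them misses two that differ in a single pair.

If the arity were less than $2^r$, Lemma 7.2 would make $M$ closed. As $\mathcal C_1\subseteq M$, this contradicts completeness and Lemma 7.3. ∎

The first consequence is that soundness for single antecedents, which every $\mathcal B_m$ has, cannot be extended to two.

**Theorem 7.5.** *Let $\mathcal R$ be complete, sound for all saturated sets, and sound for all sets of two marginal statements. Then its arity over $2r+3$ variables is at least $2^r$.*

*Proof.* Given $y\in Y$, choose a transversal $T\ni y$, let $T'=Y-T$, and put
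$$G_y=\{I(a,b|\emptyset),\ I(abT,xT'|\emptyset)\}^*.$$
This set is $\mathcal R$-closed by hypothesis. Every member of $\mathcal C_1$ except $I(a,b|x)$ is a component of the second generator. The two generators make $a,b,x$ mutually independent, so $I(a,b|x)\in G_y$ as well. The measure $\pi_{aby}$ satisfies both generators and violates every $I(a,b|K)$ with $y\in K$. Now apply Proposition 7.4. ∎

The second consequence characterizes $\mathcal A$.

**Theorem 7.6.** *Let $\mathcal R$ be pure, complete, and sound for all saturated sets. Then either $\mathcal R$ is equivalent to $\mathcal A$, or its arity over $2r+3$ variables is at least $2^r$ for every $r\ge1$. In particular, $\mathcal A$ is, up to equivalence, the only finite system with these three properties.*

*Proof.* If $c\notin\mathcal C^{\mathcal A}$, Theorem 2.4 provides $U\in\mathcal L(c)-\mathcal L(\mathcal C)$. The closed set $[\kappa_{S-U}]$ contains $\mathcal C$ but not $c$. Hence $\mathcal R\preceq\mathcal A$.

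Suppose that every $\mathcal R$-closed set $M$ is closed under strong union. Then each such $M$ is stable, so $M^{\mathcal A}=M^*=M$. Hence $\mathcal A\preceq\mathcal R$.

Otherwise some closed set $N$ contains a statement $I(A,B|C)$ but not $I(A,B|CD)$. Let $G_y$ be the preimage of $N$ under $a\mapsto A$, $b\mapsto B$, $y\mapsto D$, with context $C$. This substitution maps $I(a,b|x)$ to $I(A,B|C)$, and the other members of $\mathcal C_1$ to trivial statements. It maps every $I(a,b|K)$ with $y\in K$ to $I(A,B|CD)$. So Proposition 7.4 applies. ∎

### 7.2 Arbitrary Complete Systems

We now drop the assumption about saturated sets. Let $r\ge2$, $P=\{p_1,\dots,p_r\}$, $W=\{w_1,\dots,w_r\}$, and $S=abqPW$. Call the pairs $ab$, $aw_t$, and $p_tq$ *edges*. They form two disjoint stars. Let $\mathcal C_2$ consist of

- all statements $I(a,w_t|K)$;
- all $I(p_t,q|K)$ with $K\cap W=\{w_t\}$;
- the statements $I(a,b|\emptyset)$ and $I(a,b|qP)$.

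**Lemma 7.7.** $\mathcal C_2\models I(a,b|q)$.

*Proof.* Take a measure that satisfies $\mathcal C_2$, and put $f(K)=F(a,b|K)$. Expanding by (1) gives the identities
$$f(wK)-f(K)=F(a,w|bK)-F(a,w|K),$$
$$f(pqK)-f(pK)-f(qK)+f(K)=\sum_{L\subseteq ab}(-1)^{|L|}F(p,q|KL).$$
By the first, $f(K)$ does not depend on $K\cap W$. For $K\subseteq P-p_t$, apply the second to $p_t$ and $w_tK$. Its right side vanishes, so $f(qK)-f(K)$ is the same for all $K\subseteq P$. Thus $f(q)+f(P)=f(\emptyset)+f(qP)=0$. Since $f\ge0$, we get $f(q)=0$. ∎

**Proposition 7.8.** *Let $\mathcal R$ be complete. Suppose that the following $\mathcal R$-closed sets exist.*

- *(a) For each non-edge $uv$, a superset of $\mathcal C_2$ containing no elementary statement with pair $uv$.*
- *(b) For each $t$ and each $w\in W$, a superset of $\mathcal C_2$ in which every statement $I(p_t,q|K)$ has $K\cap w=w_t\cap w$.*
- *(c) For each $Q\in\{P,p_1q,\dots,p_rq\}$, a set $H_Q$ that contains $I(a,b|K)$ exactly when $K\cap Q\in\{\emptyset,Q\}$, and that contains every elementary statement whose pair is an edge not inside $abQ$.*

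*Then the arity of $\mathcal R$ over $S$ is at least $r$.*

*Proof.* Let $G$ be the intersection of $H_P$ and all the sets in (a) and (b). Let $M$ consist of the members of $G$ that have no component $I(a,b|K)$ with $K\cap qP\notin\{\emptyset,qP\}$. Then $\mathcal C_2\subseteq M$ and $I(a,b|q)\notin M$.

Since $G\subseteq H_P$, a member of $G-M$ has a component $I(a,b|K)$ with $K\cap qP\in\{q,P\}$. So it lies in no $H_{p_tq}$.

By (a), the pairs of all components of a member of $M$ are edges. By (c) and Lemma 2.2, this member lies in $H_{p_tq}$ unless it has a component with pair $p_tq$. That can happen for at most one $t$: if the member is $I(A,B|C)$, then $I(p_t,q|C)\in G$, and (b) gives $C\cap W=\{w_t\}$.

If the arity were less than $r$, Lemma 7.2 would make $M$ closed. This contradicts completeness and Lemma 7.7. ∎

**Theorem 7.9.** *A complete system that is sound for all sets of at most three statements has arity at least $r$ over $2r+3$ variables. In particular, no such system is finite.*

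*Proof.* The set $\mathcal D^*$ is closed whenever $|\mathcal D|\le3$. We obtain the sets of Proposition 7.8 in this way.

(a) Properly two-color the two stars so that $u$ and $v$ get the same color. Let $J$ be a color class, and take $\mathcal D=\{I(J,S-J|\emptyset)\}$. Every member of $\mathcal C_2$ is a component of this statement, and $\kappa_{uv}$ satisfies it.

(b) Put $J=p_tqw$, and take
$$\mathcal D=\{I(a,S-a|\emptyset),\ I(J,S-J|\emptyset),\ I(p_t,q|w_t\cap w)\}.$$
The last two statements imply the members of $\mathcal C_2$ with pair $p_tq$. The other members are components of the first two. The unwanted statements are excluded by $\kappa_J$ if $w=w_t$, and by $\pi_J$ otherwise.

(c) Take
$$\mathcal D=\{I(abQ,S-abQ|\emptyset),\ I(a,b|\emptyset),\ I(a,b|Q)\}.$$
An edge not inside $abQ$ has exactly one end in $abQ$, so $\mathcal D^*$ contains all the required statements. Suppose that $u\in K\cap Q$ and $v\in Q-K$. Let $a,b$ be independent fair bits, let $u=a+b$ modulo $2$ and $v=a$, and let all other variables be constant. This measure satisfies $\mathcal D$ and violates $I(a,b|K)$. ∎

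The last measure shows that the following rule, which we call *convexity*, is unsound over four variables:
$$I(A,B|C)\wedge I(A,B|CDE)\ \to\ I(A,B|CD).$$

**Theorem 7.10.** *Convexity is derivable in every finite pure complete system.*

*Proof.* Suppose that a closed set $N$ contains $I(A,B|C)$ and $I(A,B|CDE)$ but not $I(A,B|CD)$. For every $r$, we obtain the sets of Proposition 7.8 from preimages of $N$.

(a) Use $u\mapsto A$, $v\mapsto B$, with context $CD$.

(b) Use $p_t\mapsto A$, $q\mapsto B$. If $w=w_t$, use $w\mapsto E$ and context $CD$. Otherwise use $w\mapsto D$ and context $C$.

(c) For distinct $u,v\in Q$, use $a\mapsto A$, $b\mapsto B$, $u\mapsto D$, $v\mapsto E$, with context $C$. Intersect the preimages over all ordered pairs $(u,v)$.

In each case, a statement whose pair contains an unmentioned variable is mapped to a trivial statement. The remaining requirements follow from the choice of $N$. So the arity is unbounded, and the system is not finite. ∎

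## 8 Conclusion and Future Work

The completeness theorem for $\mathcal A$ was strengthened to an infinite chain of strictly weaker finite complete systems. These systems are exact on more antecedents than $\mathcal A$, and they converge to probabilistic implication. Any such improvement has to leave the pure rule format, and none can be sound for all pairs of antecedents. Two questions remain open. Derivability in $\mathcal A$ is coNP-complete [12], but we do not know the complexity of derivability in $\mathcal B$. Also, if soundness for saturated antecedents is given up, a finite complete system can be sound for one antecedent and cannot be sound for three. We do not know whether it can be sound for two.
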